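# A SHORT FINITENESS PROOF FOR VON HOHENBALKEN'S ALGORITHM FOR PSEUDOCONCAVE FUNCTIONS ON POLYTOPES

Claude

*Autonomous unpublished manuscript*

This paper gives a short, self-contained proof that von Hohenbalken's algorithm of 1975 finds the exact maximum of a pseudoconcave function on a polytope in finitely many operations. The assumptions are those of the original proof: the first order conditions on manifolds can be solved in closed form, and the maximizers on each manifold accepted by the algorithm form a bounded set.

The difficult case arises when the function has no maximizer on the current manifold and the algorithm turns to a parallel submanifold. We settle it by maximizing over the half of the manifold in which the entering vertex has weight at most one. This half contains the current simplex, the function attains a maximum on it, and that maximum must lie on the submanifold in question.

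The boundedness assumption is shown to hold automatically for concave quadratics. An example shows that it cannot be omitted in general.

**1.** The algorithm of von Hohenbalken [9] solves programs of the type

$$\max_{x\in X} f(x),\qquad X=\{x\in\mathbf R^n: Ax\le b,\ x\ge 0\},$$

where $X$ is nonempty and bounded and $f$ is pseudoconcave. It adds vertices of $X$ to an affine basis by linear programming, and removes them with the help of unconstrained maximizations on affine hulls. The main theorem of [9], its Theorem 4.2, says that this process is finite.

If $f$ has a maximizer on every affine hull, there is a well-known short argument, which Wolfe [11] used for the nearest point problem (see [1, 2] for recent accounts). Each inner step shrinks the basis and each outer step improves the objective, so no accepted basis recurs. That argument does not cover missing maximizers. Lacoste-Julien and Jaggi [6] restrict their extension of Wolfe's method to the case where the affine problems are well defined, and Halbey et al. [4] switch to a different step when they are not.

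Most of the theory in [9] is devoted to missing maximizers. It begins with Rockafellar's result on parallel sections of convex sets [8, Corollary 8.4.1]. Three further lemmas lead to a theorem for the first pass through the inner loop. A separate corollary treats the later passes, and another theorem follows the signs of the barycentric coordinates.

The proof below replaces this chain by one maximization over a half-manifold (Lemma 3.3). This gives both the existence of the substitute point and the improvement in its value, on every pass. Apart from the finiteness of linear programming, only elementary calculus and compactness are used.

The half-manifold argument is the contribution of this paper, and the other ingredients are old. The counting of bases is that of [9, 11]. Lemma 3.1 is the classical strict quasiconcavity of pseudoconcave functions [7, ch. 9]. The limit taken in Lemma 3.2 is the usual construction of a direction of recession [8, Section 8]. All three are proved in full below. Related algorithms were developed by von Hohenbalken [10] and by Higgins and Polak [5]. I have not had access to the proofs in those two papers and make no comparison with them. For the underlying linear programming step see [3].

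*Notation.* As in [9], $f_x$ is the gradient of $f$ at $x$, inner products are written by juxtaposition, and a *manifold* is an affine subspace. An *affine basis* is an affinely independent set $B$. The *weights* of a point of $\operatorname{aff}B$ are its barycentric coordinates with respect to $B$.

A differentiable function $f$ is *pseudoconcave* if, for all $x,y$,

$$f(y)>f(x)\quad\text{implies}\quad f_x(y-x)>0. \tag{1}$$

Hence a point maximizes $f$ on a manifold if and only if the derivatives of $f$ along the manifold vanish there. In particular, a local maximizer on a manifold is a global one.

**2.** This section restates the algorithm of [9, Section 2]. The entering vertex is called $v$, the moving point of the inner loop is called $z$, and $M^t=\operatorname{aff}B^t$. Ties may be broken in any way. Each return to step 1 increases $t$ by one.

**The algorithm**

*Initial step.* Let $x^1$ be a vertex maximizing $f_0\,y$ over $y\in X$. Put $B^1=\{x^1\}$ and $t=1$.

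*Basic step 1.* Find a vertex $v$ maximizing $f_{x^t}\,y$ over $y\in X$.

(a) If $f_{x^t}(v-x^t)=0$, stop.

(b) If $f_{x^t}(v-x^t)>0$, go to 2.

*Basic step 2.*

(a) If $f(v)>f(x^t)$, put $x^{t+1}=v$, $B^{t+1}=\{v\}$ and go to 1.

(b) Otherwise put $B=B^t\cup\{v\}$, $z=x^t$ and go to 3.

*Basic step 3.* Let $M=\operatorname{aff}B$.

(a) If $f$ has a maximizer on $M$, let $p$ be one and go to 4.

(b) Otherwise let $p$ be a maximizer of $f$ on $M'$, the translate of $M\cap M^t$ through $v$, and go to 5.

*Basic step 4.*

(a) If all weights of $p$ are positive, put $x^{t+1}=p$, $B^{t+1}=B$ and go to 1.

(b) Otherwise go to 5.

*Basic step 5.* Replace $z$ by the last point of the segment from $z$ to $p$ that lies in $\operatorname{conv}B$. Delete from $B$ the vertices at which the new $z$ has weight zero.

(a) If one vertex remains, put $x^{t+1}=z$, $B^{t+1}=B$ and go to 1.

(b) Otherwise go to 3.

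The assumptions are as follows.

**(A)** The function $f:\mathbf R^n\to\mathbf R$ is differentiable and pseudoconcave.

**(B)** For the manifolds $\{Dy+v\}$ of step 3, a finite procedure either returns a solution of $\partial f(Dy+v)/\partial y=0$ or reports that there is none.

**(C)** At each visit to step 1, the maximizers of $f$ on $M^t$ form a bounded set.

Assumption (C) is not an addition to [9]. It is the hypothesis of Theorem 3.6 there, on which the proof of Theorem 4.2 rests. Footnote 2 of [9] secures it by taking the closed-form solution $x^t$ to be unique. Example 5.3 below shows that the theorem is false if (C) is simply dropped.

**3.** This section studies a single iteration that reaches step 2b. Suppose that, on entry to step 1,

**(I)** $B^t$ is an affine basis of vertices of $X$, and $x^t$ is a maximizer of $f$ on $M^t$ with all weights positive.

Write $x=x^t$ and $\alpha=f(x)$, and define the affine function

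$$h(y)=\frac{f_x(y-x)}{f_x(v-x)}.$$

It vanishes on $M^t$ and equals $1$ at $v$. Therefore $B^t\cup\{v\}$ is an affine basis, and on its affine hull $N$ the function $h$ is the weight of $v$. Thus $M^t=\{y\in N:h(y)=0\}$, and the manifold of step 3b is $M'=\{y\in M:h(y)=1\}$ as long as $v\in B$. By (1),

$$f(y)>\alpha\quad\text{implies}\quad h(y)>0. \tag{2}$$

**Lemma 3.1.** *If $f(z)\ge\alpha$ and $f(p)>\alpha$, then $f>\alpha$ on the half-open segment $(z,p]$.*

*Proof.* Otherwise $f$ attains its minimum over $[z,p]$ at an interior point $q$, with $f(q)\le\alpha<f(p)$. At such a point $f_q(p-q)=0$, contrary to (1). ∎

**Lemma 3.2.** *The set $G=\{y\in N: f(y)>\alpha,\ h(y)\le1\}$ is bounded.*

*Proof.* Suppose that $y_j\in G$ and $|y_j-x|\to\infty$. We may assume that the unit vectors $d_j=(y_j-x)/|y_j-x|$ converge to a vector $d$. Fix $s>0$. For large $j$, Lemma 3.1 and (2) give

$$f(x+sd_j)>\alpha,\qquad 0<h(x+sd_j)=\frac{s\,h(y_j)}{|y_j-x|}\le\frac{s}{|y_j-x|}.$$

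In the limit, $x+sd\in M^t$ and $f(x+sd)\ge\alpha$. So a whole ray consists of maximizers on $M^t$, contrary to (C). ∎

The next lemma treats both branches of step 3, on the first pass and on all later ones.

**Lemma 3.3.** *Let $v\in B\subset B^t\cup\{v\}$, and suppose that $f>\alpha$ somewhere on $\operatorname{conv}B$. Then the point $p$ of step 3 exists, and $f(p)>\alpha$.*

*Proof.* This is clear in case 3a, so suppose that $f$ has no maximizer on $M$. The closed half-manifold

$$H=\{y\in M: h(y)\le1\}$$

contains $\operatorname{conv}B$. The part of $H$ where $f>\alpha$ is therefore nonempty, and it is bounded by Lemma 3.2. Hence $f$ has a maximizer $q$ on $H$, and $f(q)>\alpha$.

If $h(q)<1$, then $q$ would be a local, and thus a global, maximizer on $M$. So $q\in M'$. Since $M'\subset H$, the point $q$ maximizes $f$ on $M'$. Thus $p$ exists, and $f(p)=f(q)>\alpha$. ∎

**4.** Both manifolds of step 3 have the form $\{Dy+v\}$. For $M$, the columns of $D$ are the differences $u-v$ with $u\in B\setminus\{v\}$. For $M'$, they are the differences between one member of $B\setminus\{v\}$ and the others. By (A) and (B), step 3 is therefore a finite computation. The remaining steps need only linear programming, linear algebra and evaluations of $f$ and its gradient.

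**Theorem 4.1** (von Hohenbalken [9, Theorem 4.2]). *Under assumptions (A), (B) and (C), every step of the algorithm can be carried out, and the algorithm stops after finitely many operations at a maximizer of $f$ on $X$.*

*Proof.* Condition (I) holds for $t=1$. We show that if it holds for $t$ and the algorithm does not stop, then step 1 is reached again, with (I) valid for $t+1$ and $f(x^{t+1})>\alpha=f(x^t)$.

This is evident after step 2a. After step 2b, we claim that at every entry to step 3:

**(J)** $v\in B$; the point $z\in\operatorname{conv}B$ has positive weights on $B\setminus\{v\}$; $f(z)\ge\alpha$; and $f>\alpha$ somewhere on $\operatorname{conv}B$.

At the first entry (J) holds, because $z=x$ and $f_x(v-x)>0$. Whenever (J) holds, Lemma 3.3 supplies $p$ with $f(p)>\alpha$, and $h(p)>0$ by (2). If step 4a is taken, the iteration ends as required.

Otherwise $p$ has a nonpositive weight on $B\setminus\{v\}$. In case 4b this follows from $h(p)>0$. In case 3b it follows from $h(p)=1$, which makes the other weights sum to zero.

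Along the segment from $z$ to $p$, the weight of $v$ stays nonnegative, and the other weights start out positive. Step 5 therefore advances a positive distance and deletes at least one vertex. The new $z$ has $f(z)>\alpha$ by Lemma 3.1, and so $h(z)>0$ by (2). Thus $v$ is not deleted, and (J) holds for the smaller basis. If only $v$ remains, step 5a ends the iteration as required. Since $B$ starts with at most $n+1$ members, the iteration ends after at most $n$ passes through step 5.

By (I), the value $f(x^t)$ is determined by the set $B^t$. These values increase strictly, so no $B^t$ recurs. As $X$ has finitely many vertices, the algorithm stops. At that moment $f_{x^t}(y-x^t)\le0$ for all $y\in X$, and by (1) the point $x^t$ maximizes $f$ on $X$. ∎

**Remark 4.2.** The proof never uses the inequality $f(v)\le f(x^t)$ of step 2b. It therefore also covers the version without step 2a mentioned in [9, footnote 4]. The first vertex $x^1$ may be arbitrary.

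**5.** This section examines the assumptions in examples. It is not needed for Theorem 4.1.

**Example 5.1.** Let $f$ be a concave quadratic, possibly semidefinite. Then (A) holds, and (B) holds because the first order conditions are linear.

Assumption (C) follows by induction on $t$. It is trivial when the basis has one member. Otherwise, assume (C) for $t$, and let $T$ be the set of maximizers on $M^{t+1}$. It is a manifold, and $h>0$ on $T$ by (2). So $h$ is constant on $T$, with value $h(x^{t+1})\le1$. Hence $T\subset G$, and by Lemma 3.2 the manifold $T$ is a single point.

**Example 5.2.** The function that motivated [9] is

$$f(x)=cx+m(xVx)^{1/2},\qquad m<0,\quad V\text{ positive definite}.$$

It is concave, but not differentiable at the origin. As in [9, Section 5], use $c$ in the initial step, and stop whenever a linear program returns the origin. The origin is then optimal: if $g$ is the objective vector of that program, then $f(y)\le gy\le0=f(0)$ on $X$.

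We add one convention: step 3 returns the origin whenever the origin is a maximizer. This differs from the test in [9], which takes branch 3b on every manifold through the origin.

Step 3 has a closed form. Let $D$ have independent columns, and put $Q=D^{\mathrm T}VD$ and $\beta=cDQ^{-1}D^{\mathrm T}c$. Let $x_0$ minimize $xVx$ on the manifold.

- If $x_0=0$, the origin is a maximizer when $\beta\le m^2$, and otherwise there is none.
- If $x_0\ne0$, a maximizer exists exactly when $\beta<m^2$. It equals $x_0+\bigl(x_0Vx_0/(m^2-\beta)\bigr)^{1/2}DQ^{-1}D^{\mathrm T}c$.

For a concave function, Lemma 3.1 and the passage from local to global maxima need no derivatives. The proof of Theorem 4.1 then uses differentiability only at the points $x^t$.

These points are nonzero, because the origin, if feasible, is a vertex of $X$ and never enters a basis. Moreover $0\notin M^t$. Otherwise homogeneity would make the origin a maximizer on $M^t$, and the convention would give $x^t=0$. So $f$ is strictly concave on $M^t$, and (C) holds. With the stated convention, the algorithm is therefore finite and exact for this function too.

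**Example 5.3.** Assumption (C) cannot be omitted. On $\mathbf R^3$ let

$$f(\xi,\eta,\zeta)=\zeta-\xi^2-\Bigl(\sqrt{\eta^2+\zeta^2}-\eta\Bigr)^2 .$$

The expression in parentheses is nonnegative and convex, and its square is differentiable everywhere. So $f$ is concave and differentiable. Its gradient at $(\xi,\eta,0)$ is $(-2\xi,\,-8\min(\eta,0),\,1)$.

Let $X$ be the simplex with vertices

$$u^1=(-6,-1,0),\quad u^2=(6,-1,0),\quad u^3=(2,1,0),\quad u^4=(0,-1,1).$$

Translating $u^1$ to the origin puts $X$ in the nonnegative orthant. The initial step then uses $f_{u^1}=(12,8,1)$ and selects $u^2$. In the untranslated coordinates the run continues as follows, with step 2b taken each time.

| $t$ | $x^t$ | $f(x^t)$ | $f_{x^t}$ | $v$ | $f(v)$ |
|---|---|---|---|---|---|
| 1 | $u^2$ | $-40$ | $(-12,8,1)$ | $u^1$ | $-40$ |
| 2 | $\frac12u^1+\frac12u^2=(0,-1,0)$ | $-4$ | $(0,8,1)$ | $u^3$ | $-4$ |
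| 3 | $\frac13u^1+\frac16u^2+\frac12u^3=(0,0,0)$ | $0$ | $(0,0,1)$ | $u^4$ | $-2-2\sqrt2$ |

The maximizers on $M^3=\{\zeta=0\}$ form the ray $\{(0,\eta,0):\eta\ge0\}$, and step 3 has chosen its endpoint. Next, $M=\mathbf R^3$ and $M'=\{\zeta=1\}$.

Now $\partial f/\partial\eta>0$ wherever $\zeta\ne0$, and $\partial f/\partial\zeta=1$ wherever $\zeta=0$. Hence $f$ has no maximizer on $M$ and none on $M'$. Every first order system in this run has been decided explicitly, yet step 3b cannot be carried out.
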